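# A short proof of the primal convergence rate of the fast dual proximal gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast dual proximal gradient method minimizes $f(x)+g(\mathcal Ax)$, where $f$ and $g$ are proper, closed and convex and $f$ is strongly convex. Beck and Teboulle proved that its primal sequence converges at the rate $O(1/k)$ when the dual optimum is attained. We prove their theorem, with no loss in the constant, by summing a single inequality for the Lagrangian. The proof uses no conjugate functions, Moreau decomposition, descent lemma or convergence theorem for FISTA. The $O(1/k^2)$ rate of the dual values, on which the original proof rests, follows from the same sum.

*Keywords:* Dual proximal gradient method; Acceleration; Lagrangian; Rate of convergence

## 1. Introduction

This note concerns the main theorem of Beck and Teboulle [3, Theorem 4.1] on the fast dual proximal gradient method (FDPG). The method minimizes a closed convex objective $f(x)+g(\mathcal Ax)$ in which $f$ is $\sigma$-strongly convex. If its parameter satisfies $L\ge\|\mathcal A\|^2/\sigma$ and $y^*$ is an optimal dual solution, the theorem states that
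$$\|x_k-x^*\|\le 2\sqrt{\frac L\sigma}\,\frac{\|y_0-y^*\|}{k}.\tag{1.1}$$

FDPG, also studied in [7], accelerates the alternating minimization method of Tseng [15] with the momentum rule of Nesterov [11] and FISTA [2]. The proofs of (1.1) that we know all take the same route; see [3], [1, Chapter 12] and the account in [10]. They show that one part of the dual objective is smooth, identify FDPG with FISTA on the dual, invoke the rate of FISTA, and convert the dual gap into a primal distance. The rate of FISTA has several proofs, e.g., [2,6,9], but changing that proof leaves the other three stages in place.

We work directly with the minimizations that define an iteration. They give one inequality, which compares the current iterate with an arbitrary point. We compare each iterate with the next one, and the last iterate with the solution. When these inequalities are added, the function values cancel and (1.1) remains. The only tool needed is the quadratic growth of a strongly convex function around its minimizer.

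Several ingredients are borrowed. The weights in the sum are those of [2,11] (see also [8]), and the dual test point is the usual one [4,16]. One-step Lagrangian inequalities are standard for other primal-dual schemes [5,13]. The closest work is that of Tran-Dinh [14], who rewrites the linearized dual objective as a Lagrangian in order to bound averaged iterates, after first establishing dual smoothness and the proximal gradient interpretation. Our contribution is to dispense with those preliminaries, and to make one inequality serve both for the progress of the method and for the recovery of the primal solution.

**Outline.** Section 2 describes the model. Section 3 recalls the method and proves the one-step inequality. Section 4 proves the theorem and compares the argument with the earlier one.

## 2. The model and an example

Let $\mathbb E,\mathbb V$ be Euclidean spaces and let $\mathcal A:\mathbb E\to\mathbb V$ be linear. The problem is
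$$\text{(P)}\qquad \min_x\ \{H(x)\equiv f(x)+g(\mathcal Ax)\},$$
where $f:\mathbb E\to(-\infty,+\infty]$ and $g:\mathbb V\to(-\infty,+\infty]$ are proper, closed and convex, and $f$ is strongly convex with parameter $\sigma>0$. We assume that (P) is feasible, and write $x^*$ for its unique solution and $H^*$ for its value.

If a proper $\mu$-strongly convex function $h$ is minimized at $a$, then
$$h(b)\ge h(a)+\frac\mu2\|b-a\|^2\quad\text{for all } b.\tag{2.1}$$
Indeed, for $0<\lambda<1$ we have $h(a)\le(1-\lambda)h(a)+\lambda h(b)-\frac\mu2\lambda(1-\lambda)\|b-a\|^2$. Subtract $h(a)$, divide by $\lambda$ and let $\lambda\to0$.

**Example 2.1** (*Least norm solutions*). Take $f(x)=\frac12\|x\|^2$, and let $g$ be the indicator function of a point $b$ in the range of $\mathcal A$. Then $\sigma=1$, and $x^*$ is the solution of $\mathcal Ax=b$ of least norm. We return to this case in Section 4.2.

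## 3. The method and a one-step inequality

### 3.1. The Lagrangian and the dual problem

For $p=(x,z)\in\mathbb E\times\mathbb V$ and $y\in\mathbb V$, put
$$\mathcal L(p,y)=\mathcal L(x,z,y)=f(x)+g(z)-\langle y,\mathcal Ax-z\rangle .$$
For $p\in\operatorname{dom}f\times\operatorname{dom}g$ this is an affine function of $y$, and for $p=(x^*,\mathcal Ax^*)$ it is the constant $H^*$. The dual problem is
$$\text{(D)}\qquad\max_y\ \{q(y)\equiv\inf_p\mathcal L(p,y)\}.$$
In [3], a relative interior condition guarantees that (D) has a solution $y^*$ and that $q(y^*)=H^*$. We assume only that $y^*$ exists.

### 3.2. The algorithm

Recall that $\operatorname{prox}_h(a)$ is the minimizer of $h+\frac12\|\cdot-a\|^2$.

> **The FDPG method [3]**
>
> **Input:** $L>0$ with $L\ge\|\mathcal A\|^2/\sigma$.
>
> **Step 0.** Choose $y_0\in\mathbb V$ and set $w_1=y_0$, $t_1=1$.
>
> **Step $k\ge1$.** Set
> $$u_k=\operatorname*{argmin}_x\{f(x)-\langle w_k,\mathcal Ax\rangle\},\tag{3.1}$$
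> $$v_k=\operatorname{prox}_{Lg}(\mathcal Au_k-Lw_k),\tag{3.2}$$
> $$y_k=w_k-\tfrac1L(\mathcal Au_k-v_k),\tag{3.3}$$
> $$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad w_{k+1}=y_k+\frac{t_k-1}{t_{k+1}}(y_k-y_{k-1}).\tag{3.4}$$

The primal sequence is
$$x_k=\operatorname*{argmin}_x\{f(x)-\langle y_k,\mathcal Ax\rangle\}.\tag{3.5}$$
We write $p_k=(u_k,v_k)$, a point of $\operatorname{dom}f\times\operatorname{dom}g$. With $t_0=0$, the recursion for $t_k$ gives
$$t_k^2-t_k=t_{k-1}^2,\qquad t_k\ge\frac{k+1}2\qquad(k\ge1),\tag{3.6}$$
the latter because $t_{k+1}\ge t_k+\frac12$.

**Lemma 3.1.** *For every $k\ge1$, $p=(x,z)\in\mathbb E\times\mathbb V$ and $y\in\mathbb V$,*
$$\mathcal L(p_k,y)-\mathcal L(p,y_k)+\frac\sigma2\|x-x_k\|^2\le\frac L2\left(\|w_k-y\|^2-\|y_k-y\|^2\right).\tag{3.7}$$

**Proof.** By (3.2) and (3.3), $v_k=\operatorname{prox}_{Lg}(v_k-Ly_k)$, so $v_k$ minimizes $g(z)+\langle y_k,z\rangle+\frac1{2L}\|z-v_k\|^2$. In (2.1) with $\mu=1/L$ the quadratic terms cancel, showing that $v_k$ also minimizes $g(z)+\langle y_k,z\rangle$. Together with (2.1) for the minimization (3.5), this gives
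$$\mathcal L(x_k,v_k,y_k)-\mathcal L(p,y_k)+\frac\sigma2\|x-x_k\|^2\le0.\tag{3.8}$$
Next, (2.1) for the minimization (3.1) gives
$$\mathcal L(p_k,y_k)-\mathcal L(x_k,v_k,y_k)\le\langle y_k-w_k,\mathcal A(x_k-u_k)\rangle-\frac\sigma2\|x_k-u_k\|^2\le\frac L2\|y_k-w_k\|^2,\tag{3.9}$$
where the last step uses $\langle d,\mathcal Ae\rangle\le\sqrt{L\sigma}\,\|d\|\|e\|\le\frac L2\|d\|^2+\frac\sigma2\|e\|^2$. Finally, by (3.3),
$$\mathcal L(p_k,y)-\mathcal L(p_k,y_k)=L\langle y-y_k,y_k-w_k\rangle.\tag{3.10}$$
The sum of (3.8)–(3.10) is (3.7). $\square$

The next lemma is included only to keep the note self-contained. A reader who takes strong duality from [12], as is done in [3], may skip it.

**Lemma 3.2.** *If $y^*$ solves* (D), *then $q(y^*)=H^*$.*

**Proof.** Run one step from $w_1=y^*$. Taking $y=y^*$ in (3.7), dropping the $\sigma$ term and minimizing over $p$, we get
$$\mathcal L(p_1,y^*)+\frac L2\|y_1-y^*\|^2\le q(y_1)\le q(y^*)\le\mathcal L(p_1,y^*).$$
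Hence $y_1=w_1$, so $v_1=\mathcal Au_1$ and $q(y^*)=\mathcal L(p_1,y^*)=H(u_1)\ge H^*$. Conversely, $q(y^*)\le\mathcal L(x^*,\mathcal Ax^*,y^*)=H^*$. $\square$

**Remark 3.1.** The fact that $v_k$ minimizes $g+\langle y_k,\cdot\rangle$ is the optimality condition of the proximal step. It appears in this form in the proof of [10, Lemma 4.2].

## 4. Convergence rate analysis

### 4.1. The rate of the primal sequence

**Theorem 4.1** (Beck and Teboulle). *Under the assumptions of Section 2, let $y^*$ be any optimal solution of* (D), *and let $\{x_k\}$ be generated by (3.1)–(3.5) with $L>0$, $L\ge\|\mathcal A\|^2/\sigma$. Then for every $n\ge1$,*
$$\|x_n-x^*\|\le\sqrt{\frac L\sigma}\,\frac{\|y_0-y^*\|}{t_n}\le2\sqrt{\frac L\sigma}\,\frac{\|y_0-y^*\|}{n+1}.$$

**Proof.** Subtracting a constant from $f$, we may assume that $q(y^*)=H^*=0$. Stop the method after step $n$ and append the solution to its iterates by setting $p_{n+1}=(u_{n+1},v_{n+1}):=(x^*,\mathcal Ax^*)$. Then $\mathcal L(\cdot,y^*)\ge0$ and $\mathcal L(p_{n+1},\cdot)=0$. Define
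$$c_k=\Big(1-\frac1{t_k}\Big)y_{k-1}+\frac1{t_k}y^*,\qquad r_k=t_k(w_k-c_k).$$
We have $r_1=y_0-y^*$ and, by (3.4),
$$r_{k+1}=t_{k+1}(w_{k+1}-y_k)+y_k-y^*=(t_k-1)(y_k-y_{k-1})+y_k-y^*=t_k(y_k-c_k).\tag{4.1}$$
Since $\mathcal L(p_k,\cdot)$ is affine, (3.6) gives
$$t_k^2\mathcal L(p_k,c_k)=t_{k-1}^2\mathcal L(p_k,y_{k-1})+t_k\mathcal L(p_k,y^*)\ge t_{k-1}^2\mathcal L(p_k,y_{k-1}).$$
Therefore (3.7) with $p=p_{k+1}$ and $y=c_k$, multiplied by $t_k^2$, yields
$$t_{k-1}^2\mathcal L(p_k,y_{k-1})-t_k^2\mathcal L(p_{k+1},y_k)+\frac\sigma2t_k^2\|u_{k+1}-x_k\|^2\le\frac L2\left(\|r_k\|^2-\|r_{k+1}\|^2\right).\tag{4.2}$$
Sum over $k=1,\dots,n$. The Lagrangian terms telescope to zero, because $t_0=0$ and $\mathcal L(p_{n+1},y_n)=0$. Thus
$$\sigma\sum_{k=1}^n t_k^2\|u_{k+1}-x_k\|^2\le L\|y_0-y^*\|^2 .$$
The last term of the sum is $t_n^2\|x^*-x_n\|^2$, and $t_n\ge(n+1)/2$. $\square$

This implies (1.1). The slightly better denominator $n+1$ is also known [1, Chapter 12]. The other two estimates for FDPG in [3], its Theorems 3.1 and 4.3, now follow quickly.

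**Corollary 4.1.** *In the setting of Theorem 4.1, for every $n\ge1$,*
$$q(y^*)-q(y_n)\le\frac{2L\|y_0-y^*\|^2}{(n+1)^2}.$$
*Suppose in addition that $X=\operatorname{dom}H$ is closed and that $H$ has a subgradient of norm at most $\gamma$ at each point of $X$. Then, with $P_X$ the projection onto $X$,*
$$H(P_X(x_n))-H^*\le2\gamma\sqrt{\frac L\sigma}\,\frac{\|y_0-y^*\|}{n+1}.$$

**Proof.** Keep the normalization $q(y^*)=0$, but append an arbitrary $p_{n+1}\in\operatorname{dom}f\times\operatorname{dom}g$. Inequality (4.2) still holds, and its sum gives $-t_n^2\mathcal L(p_{n+1},y_n)\le\frac L2\|y_0-y^*\|^2$. Taking the supremum over $p_{n+1}$ proves the first bound. For the second, as in [3],
$$H(P_X(x_n))-H^*\le\gamma\|P_X(x_n)-x^*\|\le\gamma\|x_n-x^*\|,$$
and Theorem 4.1 applies. $\square$

### 4.2. Comparison to the proof through FISTA

The proof printed under [3, Theorem 4.1] is the last stage of a longer argument. The table lists all the stages and what becomes of each here.

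| Stage of the earlier proof | What it relies on | In this note |
|---|---|---|
| Smoothness of $f^*\circ\mathcal A^T$ [3, Lemma 3.1] | Duality between strong convexity and Lipschitz gradients | Not needed |
| FDPG is FISTA on the dual [3, Lemma 3.2] | Gradient of a conjugate, $g^{**}=g$, Moreau decomposition | Not needed |
| Proximal gradient inequality [2, Lemma 2.3] | Descent lemma, convexity of both dual terms | Lemma 3.1 |
| Rate of FISTA [2, Theorem 4.4] | Recursion for the dual gap | The sum of (4.2) |
| From dual gap to primal distance [3, Theorem 4.1] | A separate Lagrangian estimate with an auxiliary sequence | The last term of the same sum |
| Strong duality [12] | Separation, a constraint qualification | Lemma 3.2, a consequence of Lemma 3.1 |

The saving has two sources. First, the earlier proof translates the strong convexity of $f$ into smoothness of $f^*$, and the steps (3.1)–(3.3) into a proximal gradient step. Estimate (3.9) obtains what is needed from these translations by completing a square. Second, the earlier proof bounds the dual gap and then returns to the primal problem by a new argument. Since (3.7) holds at every primal point, the solution can be treated as one more iterate, and no return is required.

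What remains of the classical analysis is the choice of weights and test points, with the identities (3.6) and (4.1). We do not claim a new mechanism for acceleration, and some acceleration argument must be part of any proof. To see this, consider Example 2.1. There $q(y)=\langle b,y\rangle-\frac12\|\mathcal A^Ty\|^2$, FDPG is Nesterov's method for $-q$, and
$$q(y^*)-q(y_n)=\frac12\|\mathcal A^T(y_n-y^*)\|^2=\frac12\|x_n-x^*\|^2 .$$
Thus Theorem 4.1 contains the $O(1/n^2)$ rate of Nesterov's method on convex quadratics that attain their minimum.

## References

[1] A. Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

[2] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (1) (2009) 183–202.

[3] A. Beck, M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, Oper. Res. Lett. 42 (2014) 1–6.

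[4] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166 (2015) 968–982.

[5] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[6] S. Chewi, Lectures on optimization, 2026, arXiv:2605.07006.

[7] T. Goldstein, B. O'Donoghue, S. Setzer, R. Baraniuk, Fast alternating direction optimization methods, SIAM J. Imaging Sci. 7 (3) (2014) 1588–1623.

[8] B. Grimmer, A.L. Wang, Implicit primal-dual guarantees in unconstrained first-order minimization, 2026, arXiv:2607.20875.

[9] D.H. Gutman, J.F. Peña, Convergence rates of proximal gradient methods via the convex conjugate, 2018, arXiv:1801.02509.

[10] D. Kim, J.A. Fessler, Fast dual proximal gradient algorithms with rate $O(1/k^{1.5})$ for convex minimization, 2016, arXiv:1609.09441.

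[11] Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, Dokl. Akad. Nauk SSSR 269 (3) (1983) 543–547.

[12] R.T. Rockafellar, Convex Analysis, Princeton Univ. Press, Princeton, NJ, 1970.

[13] S. Sabach, M. Teboulle, Faster Lagrangian-based methods in convex optimization, 2020, arXiv:2010.14314.

[14] Q. Tran-Dinh, Construction and iteration-complexity of primal sequences in alternating minimization algorithms, 2015, arXiv:1511.03305.

[15] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, SIAM J. Control Optim. 29 (1) (1991) 119–138.

[16] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.
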